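\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\LC}{\mathcal L^{\U}_{\cH}}
\newcommand{\Risk}{\mathrm R_{\U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\sdim}{\mathrm{sdim}_{\U}(\cH)}
\newcommand{\loo}{\mu_{\U}(\cH)}
\newcommand{\RERM}{\mathrm{RERM}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\MRE}{\mathcal M_{\mathrm{RE}}}
\newcommand{\MAG}{\mathcal M_{\mathrm{AG}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
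\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Adversarially Robust Learning at the Optimal Rates\\
Needs Only a Finite Semi-Robust Shattering Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the VC dimension in the optimal bounds for adversarially robust PAC learning can be replaced by a smaller quantity, the \emph{semi-robust shattering dimension}. This dimension can equal $1$ when the hypothesis class and its robust loss class both have infinite VC dimension. Our agnostic bound has the optimal dependence on the best risk in the class. It comes from a reduction to realizable learning that loses no logarithmic factor and applies to every class and every adversary. The reduction also identifies, up to a constant factor, the smallest number that can take the place of the VC dimension.
\end{abstract}

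\section{Introduction}
\label{sec:intro}

An adversarially robust predictor must classify a test instance correctly even after an adversary has perturbed it. Let $\X$ be an instance space and $\Y=\{+1,-1\}$. An adversary $\U$ assigns to each $x\in\X$ a nonempty set $\U(x)\subseteq\X$ of allowed perturbations. The robust risk of $f:\X\to\Y$ under a distribution $\D$ on $\X\times\Y$ is
\[
\Risk(f;\D)=\Prob_{(x,y)\sim\D}\bigl[\exists z\in\U(x):\ f(z)\ne y\bigr].
\]
From $m$ independent examples, a learner tries to approach $\OPT=\inf_{h\in\cH}\Risk(h;\D)$, where $\cH\subseteq\Y^\X$ is a given hypothesis class.

\citet{MHS19} proved that this is possible for every adversary as soon as the VC dimension $\vc(\cH)$ is finite, although the learner may have to output a predictor outside $\cH$. Their sample complexity scales with the product of the VC dimension and the dual VC dimension, which can be exponential in $\vc(\cH)$. \citet{Mon26} and \citet{HS26} independently made the dependence linear. The best known guarantee is that of \citet{HS26}: for $d=\vc(\cH)$, with probability at least $1-\delta$,
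\begin{equation}
\label{eq:rate}
\Risk(\hat f;\D)\le \OPT+C\left(\sqrt{\frac{\OPT\,\bigl(d+\log(1/\delta)\bigr)}{m}}+\frac{d+\log(1/\delta)}{m}\right).
\end{equation}
This matches the lower bounds for ordinary learning, which is the case $\U(x)=\{x\}$. So no bound that depends on $(\cH,\U)$ only through $\vc(\cH)$ can be better by more than a constant factor.

For a given adversary, however, $\vc(\cH)$ can be far too large. It counts labelings that no hypothesis achieves robustly, and it can be infinite when learning is easy. Two kinds of bounds take the adversary into account. Uniform convergence gives bounds in terms of the VC dimension of the robust loss class $\LC$ \citep{CBM18}, but this can be infinite when $\vc(\cH)=1$ \citep{MHS19}. The global one-inclusion graph of \citet{MHS22} characterizes robust learnability and gives an essentially optimal realizable learner. Its complexity measure is defined through optimal orientations of that graph, not through shattering. Its agnostic guarantee goes through a compression-based reduction \citep{DMY16,MHS19}, which loses logarithmic factors and does not give \eqref{eq:rate}.

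How small can $d$ be in \eqref{eq:rate}, for a given class and adversary? Our results are as follows.
\begin{itemize}
\item We introduce the \emph{semi-robust shattering dimension} $\sdim$, in which one of the two labels of each shattered point must be attained robustly. We prove \eqref{eq:rate} with $d=\sdim$ (Theorems~\ref{thm:realizable} and~\ref{thm:main}). We always have $\sdim\le\min\{\vc(\cH),\vc(\LC)\}$, and the left side can be $1$ while the right side is arbitrarily large or infinite (Theorem~\ref{thm:separation}).
\item For every $\cH$ and $\U$, we reduce agnostic to realizable robust learning with no logarithmic loss, at every noise level (Theorem~\ref{thm:reduction}). In particular, a realizable sample complexity of $O(d/\eps)$ implies all of \eqref{eq:rate}. This determines the smallest admissible $d\ge1$ up to a universal factor (Theorems~\ref{thm:main} and~\ref{thm:smallest}).
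\item The new dimension characterizes the realizable sample complexity of voting among black-box robust empirical risk minimizers (Theorem~\ref{thm:voting}). The realizable learners of \citet{MHS19}, \citet{Mon26} and \citet{HS26} are all of this kind.
\end{itemize}

Our realizable learner is the binomial bagging rule of \citet{HS26}, and we follow them in comparing retained and omitted examples at fixed perturbations. Their proof counts the labelings of these perturbations by $\cH$. Under our assumption every labeling may occur. What remains bounded is the VC dimension of a \emph{partial} concept class in the sense of \citet{AHHM21}, and we handle it by counting on all subsets of the perturbations at once. This also lowers their leave-one-out bound from $60\,\vc(\cH)$ to $28\,\sdim$.

Our agnostic learner is different from theirs, whose analysis needs the Rademacher complexity of $\cH$ to be small. Like \citet{HKLM22}, we run a realizable learner on many guessed samples and select among its outputs. We also use boosting by filtering \citep{Sch90,Fre95} and a chaining penalty in the spirit of \citet{AB07}. Two further ideas remove the logarithms. We guess which \emph{blocks} of examples are free of noise, which is cheaper than guessing which examples are. We then show that a sequence of one-sided approximations to the best hypothesis either converges to it fast enough for chaining, or contains a predictor that is better by enough to pay the chaining penalty.

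\section{Problem Setup}
\label{sec:setup}

For an example $\xi=(x,y)$, let $\ell_f(\xi)=\ind[\exists z\in\U(x):f(z)\ne y]$ be the robust loss of $f$. We say that $f$ is \emph{robustly correct} on $\xi$ if $\ell_f(\xi)=0$. The robust loss class is $\LC=\{\ell_h:h\in\cH\}$. We write $\Risk(f)$ when the distribution is $\D$. A distribution is \emph{realizable} if some $h\in\cH$ has robust risk zero under it. A finite sample is realizable if some $h\in\cH$ is robustly correct on all of it.

A \emph{learning rule} is a deterministic map from finite samples to $\Y^\X$. It may depend on $\cH$, on $\U$, and on the accuracy and confidence parameters. It is \emph{symmetric} if it ignores the order of its input. We take $\cH$ to be nonempty and, as is customary, assume that the losses and events below are measurable. All unspecified constants are universal.

\begin{definition}[Sample complexities]
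\label{def:sc}
Let $\MRE(\eps,\delta)$ be the least $m$ for which some rule $\A$ has the following property: for every realizable $\D$, with probability at least $1-\delta$ over $S\sim\D^m$, we have $\Risk(\A(S))\le\eps$.

For $\eta\in(0,1]$, let $\MAG(\eps,\delta,\eta)$ be the least $m$ for which some rule achieves $\Risk(\A(S))\le\OPT+\eps$ with probability at least $1-\delta$, for every $\D$ with $\OPT<\eta$. Either quantity is infinite if there is no such $m$.
\end{definition}

The agnostic guarantee is vacuous when $\OPT=1$, so $\MAG(\eps,\delta,1)$ is the usual agnostic sample complexity.

\begin{definition}[Leave-one-out number]
An index $i$ is a \emph{leave-one-out mistake} of a rule $\A$ on $S=(\xi_1,\dots,\xi_n)$ if $\ell_{\A(S^{-i})}(\xi_i)=1$, where $S^{-i}$ is $S$ without its $i$th entry. Let $\mu_n$ be the least integer such that some symmetric rule makes at most $\mu_n$ leave-one-out mistakes on every realizable sample of length $n$. Put $\loo=\sup_n\mu_n$.
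\end{definition}

The number $\mu_n$ is essentially the optimal out-degree of the global one-inclusion graph of \citet{MHS22}.

A \emph{robust empirical risk minimizer}, or $\RERM$, maps each finite multiset of examples, including the empty one, to a hypothesis in $\cH$ of least total robust loss on it. We write $\Maj$ for the pointwise majority vote, with ties going to $+1$. If the vote is wrong at some perturbation, then at least half of the voters are wrong there. Hence
\begin{equation}
\label{eq:maj}
\ell_{\Maj(g_1,\dots,g_t)}(\xi)=1\quad\Longrightarrow\quad\sum_{j=1}^t\ell_{g_j}(\xi)\ge t/2 .
\end{equation}

\section{Sometimes Both VC Dimensions are Too Large}
\label{sec:dimension}

Ordinary shattering asks that each point can receive both labels. The robust shattering of \citet{MHS19} asks that it can receive both labels robustly. Precisely, their dimension $\dim_\U(\cH)$ is the largest number of points $z_i\in\U(x_i^+)\cap\U(x_i^-)$ such that, for each choice of signs $y_i$, some $h\in\cH$ equals $y_i$ throughout $\U(x_i^{y_i})$ for all $i$. They showed that it gives a lower bound on the sample complexity and asked whether it also gives an upper bound. We keep the robustness requirement for one of the two labels.

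\begin{definition}[Semi-robust shattering dimension]
\label{def:sdim}
Examples $(x_1,y_1),\dots,(x_k,y_k)$ are \emph{semi-robustly shattered} by $\cH$ if there are \emph{witnesses} $z_i\in\U(x_i)$ such that, for every $J\subseteq[k]$, some $h\in\cH$ satisfies
\[
\ell_h(x_i,y_i)=0\ \text{ for all } i\in J,
\qquad\qquad
h(z_i)\ne y_i\ \text{ for all } i\notin J .
\]
The supremum of such $k$ is denoted $\sdim$.
\end{definition}

\begin{proposition}
For all $\cH$ and $\U$, we have $\dim_\U(\cH)\le\sdim\le\min\{\vc(\cH),\vc(\LC)\}$.
\end{proposition}

\begin{proof}
If the points $z_i$ are robustly shattered, then the examples $(x_i^+,+1)$ are semi-robustly shattered with witnesses $z_i$. In Definition~\ref{def:sdim}, the witnesses are shattered by $\cH$ and the examples are shattered by $\LC$.
\end{proof}

The second inequality can be arbitrarily loose. Moreover, the gap cannot be closed by applying the known bounds to a different class.

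\begin{theorem}
\label{thm:separation}
For every $k\in\{1,2,\dots\}\cup\{\infty\}$ there are $\X$, $\cH$ and $\U$ with $\sdim\le1$ and the following property. Every class $\cH'$ that realizes all distributions realizable by $\cH$, including $\cH$ itself, has $\vc(\cH')\ge k$ and $\vc(\mathcal L^\U_{\cH'})\ge k$.
\end{theorem}

\begin{proof}
Let $N$ be a countable set of size $k$, and let $\mathcal F$ be the family of its finite subsets. The space $\X$ consists of $N$, a point $o$, points $a_F,b_F$ for each $F\in\mathcal F$, and a point $c_{\mathcal K}$ for each finite $\mathcal K\subseteq\mathcal F$. Let $h_F$ be positive exactly on $P_F=F\cup\{o,a_F\}$, and let $\cH=\{h_F:F\in\mathcal F\}$. Set $\U(x)=\X$ for $x\in N\cup\{o\}$, and
\[
\U(a_F)=P_F,\qquad \U(b_F)=\X\setminus P_F,\qquad
\U(c_{\mathcal K})=\{c_{\mathcal K}\}\cup\{a_F:F\in\mathcal K\}.
\]
The examples on which $h_F$ is robustly correct are exactly $(a_F,+1)$, $(b_F,-1)$, and $(c_{\mathcal K},-1)$ for $\mathcal K\not\ni F$.

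Suppose that two examples are semi-robustly shattered. On each of them at least two hypotheses are robustly correct, so both have the form $(c_{\mathcal K},-1)$. Their witnesses are distinct, and some hypothesis is positive on both. This is impossible, because each hypothesis is positive on only one of the points $a_F$ and on none of the points $c_{\mathcal K}$. Thus $\sdim\le1$.

The class $\cH$ shatters every finite $I\subseteq N$. For such an $I$, put $\mathcal K_i=\{F\subseteq I:i\in F\}$. Then $\ell_{h_F}(c_{\mathcal K_i},-1)=\ind[i\in F]$ for $i\in I$ and $F\subseteq I$, so $\LC$ shatters $|I|$ examples. Finally, $h_F$ is the only function in $\Y^\X$ that is robustly correct on both $(a_F,+1)$ and $(b_F,-1)$. So every $\cH'$ as in the statement contains $\cH$.
\end{proof}

\section{Finite Semi-Robust Dimension is Sufficient for the Optimal Rates}
\label{sec:upper}

Section~\ref{sec:realizable} treats the realizable case. Section~\ref{sec:agnostic} states the reduction that carries the result over to the agnostic case.

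\subsection{The Realizable Case}
\label{sec:realizable}

\begin{theorem}
\label{thm:realizable}
For all $\cH$ and $\U$ we have $\loo\le28\,\sdim$, and for all $\eps,\delta\in(0,1/2)$,
\[
\MRE(\eps,\delta)=O\!\left(\frac{\sdim+\log(1/\delta)}{\eps}\right).
\]
\end{theorem}

To pass from leave-one-out mistakes to risk we use the following form of a result of \citet{ACSZ23}. Appendix~\ref{app:realizable} gives a proof for the robust loss.

\begin{lemma}
\label{lem:loo-to-pac}
Suppose that a symmetric rule $\A$ makes at most $q$ leave-one-out mistakes on every realizable sample whose length is in $\{n+1,\dots,2n\}$. Let $\xi_1,\dots,\xi_{2n}$ be drawn independently from a realizable $\D$, and put $f_t=\A(\xi_1,\dots,\xi_t)$. With probability at least $1-\delta$,
\[
\Risk\bigl(\Maj(f_n,\dots,f_{2n-1})\bigr)\le\frac{8\,(q+\ln(1/\delta))}{n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:realizable}]
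Assume that $p=\sdim$ is finite, and fix any $\RERM$. Binomial bagging is the symmetric rule
\[
\A(S)=\Maj\bigl(\RERM(S_B):B\subseteq[\,|S|\,]\bigr),
\]
where $S_B$ is the subsample indexed by $B$. We show that it makes at most $28p$ leave-one-out mistakes on every realizable sample. Lemma~\ref{lem:loo-to-pac} then gives the sample complexity.

Fix a realizable $S=((x_i,y_i))_{i\in[n]}$. Let $E$ be the set of leave-one-out mistakes and $q=|E|$. For each $i\in E$, choose $z_i\in\U(x_i)$ with $\A(S^{-i})(z_i)\ne y_i$. Draw $B\subseteq[n]$ uniformly at random, let $h_B=\RERM(S_B)$, and consider the random set
\[
M=(E\cap B)\ \cup\ \{i\in E\setminus B:\ h_B(z_i)\ne y_i\}.
\]
Given $i\notin B$, the hypothesis $h_B$ is a uniformly random voter of $\A(S^{-i})$, so it is wrong at $z_i$ with probability at least $1/2$. Hence $\E|M|\ge3q/4$.

For $I\subseteq E$, let $\mathcal F_I$ be the family of sets $J\subseteq I$ for which some $h\in\cH$ is robustly correct on $(x_i,y_i)$ for all $i\in J$ and wrong at $z_i$ for all $i\in I\setminus J$. If $\mathcal F_I$ shatters a set of indices in the ordinary sense, then the corresponding examples are semi-robustly shattered. So Sauer's lemma \citep{Sau72} gives $|\mathcal F_I|\le\sum_{j\le p}\binom{|I|}{j}$.

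Since $S$ is realizable, $h_B$ is robustly correct on all of $S_B$. Therefore $I\subseteq M$ implies $B\cap I\in\mathcal F_I$. As $B\cap I$ is a uniform subset of $I$, we get $\Prob[I\subseteq M]\le2^{-|I|}|\mathcal F_I|$. By Jensen's inequality and the identity $3^{|M|}=\sum_{I\subseteq M}2^{|I|}$,
\[
3^{3q/4}\le\E\,3^{|M|}
=\sum_{I\subseteq E}2^{|I|}\,\Prob[I\subseteq M]
\le\sum_{I\subseteq E}\sum_{j\le p}\binom{|I|}{j}
=\sum_{j\le p}\binom qj2^{q-j}
\le14^p\Bigl(2+\frac1{14}\Bigr)^q .
\]
The last step multiplies the $j$th term by $14^{p-j}\ge1$ and completes the binomial sum. Since $3^{3/4}>1.1\cdot(2+1/14)$, we obtain $1.1^q\le14^p$. Since $1.1^{28}>14$, it follows that $q\le28p$.
\end{proof}

\subsection{The Agnostic Case}
\label{sec:agnostic}

The following is our main theorem.

\begin{theorem}
\label{thm:main}
There is a universal constant $C$ such that the following holds for all $\cH$ and $\U$. Let $d=\sdim$ or $d=\loo$, and suppose that $d$ is finite. For every $m\ge1$ and $\delta\in(0,1/2)$ there is a learning rule such that, for every distribution $\D$, with probability at least $1-\delta$ over $S\sim\D^m$, its output $\hat f$ satisfies
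\[
\Risk(\hat f)\le \OPT+C\left(\sqrt{\frac{\OPT\,\bigl(d+\ln(1/\delta)\bigr)}{m}}+\frac{d+\ln(1/\delta)}{m}\right).
\]
In particular, $\MAG(\eps,\delta,1)=O\bigl((d+\log(1/\delta))/\eps^2\bigr)$.
\end{theorem}

The rule does not need to know $\OPT$. When $\U(x)=\{x\}$ we have $\sdim=\vc(\cH)$, so the bound is optimal in terms of $\sdim$ in the same sense in which \eqref{eq:rate} is optimal in terms of $\vc(\cH)$. For the classes of Theorem~\ref{thm:separation}, it replaces the parameter $k$, which may be infinite, by $1$.

We derive Theorem~\ref{thm:main} from a reduction that makes no assumption on $\cH$ or $\U$.

\begin{theorem}
\label{thm:reduction}
There are universal constants $c,C>0$ such that, for all $\cH$ and $\U$, all $0<\eps\le\eta\le1$, and all $\delta\in(0,1/2)$,
\[
\MAG(\eps,\delta,\eta)\le C\left(\frac{\eta^2}{\eps^2}\,\MRE\bigl(c\eta,\tfrac18\bigr)+\frac{\eta}{\eps^2}\ln\frac1\delta\right).
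\]
\end{theorem}

For comparison, the reduction of \citet{MHS19} has leading term $\frac{M}{\eps^2}\log^2\frac M\eps$, where $M=\MRE(1/3,1/3)$. At $\eta=1$, Theorem~\ref{thm:reduction} also starts from a learner of constant accuracy and confidence, and it has no logarithmic factor. At $\eta=\eps$, it says that noise of order $\eps$ costs only constant factors, in accuracy and in sample size, over the realizable case.

Both theorems are proved in Appendix~\ref{app:agnostic}. We outline the reduction here. Fix $h^*\in\cH$ of risk at most $\eta$, and suppose that the realizable sample complexity is of order $d/\eps$. If we knew on which examples $h^*$ is robustly correct, we could boost on those examples. After $t$ rounds this would give a predictor $f_t$ with
\[
\Prob\bigl[\ell_{f_t}=1,\ \ell_{h^*}=0\bigr]\le\eta\,(2/3)^t .
\]
We do not know these examples, so we guess the training sample of each round. Most of that sample is obtained by discarding the noisy ones among $O(d)$ blocks, each of about $1/\eta$ examples. The rest consists of $O(d)$ examples on which earlier predictors fail. The guesses form a tree with $\exp(O(dt^2))$ nodes at depth $t$, a number that does not depend on $\eta$ or $\eps$.

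We then select a node on fresh data, penalizing the change of the loss along each edge of its path. The approximation above is one-sided, so $f_t$ may be far from $h^*$ and the penalties may be large. But this happens only if $f_t$ is robustly correct on many examples where $h^*$ is not. In that case its lower risk pays for the penalties.

\section{Necessary and Sufficient Conditions for the Optimal Rates}
\label{sec:necessary}

Can $d$ be reduced further in Theorem~\ref{thm:main}? We answer this first for rules that vote among robust empirical risk minimizers, and then for arbitrary rules.

Given a $\RERM$, call $\A$ a \emph{voting rule} if, for every sample $S$ and every $z\in\X$, we have $\A(S)(z)=\RERM(S')(z)$ for some finite multiset $S'$ of examples that occur in $S$. Thus the rule may not overrule all of the minimizers at once, but is otherwise unrestricted. Let $\mathcal M_{\mathrm{vote}}(\eps,\delta)$ be the realizable sample complexity of the best voting rule, in the worst case over the choice of $\RERM$.

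\begin{theorem}
\label{thm:voting}
For all $\cH$ and $\U$ with $\sdim\ge2$, all $\eps\in(0,1/8]$ and all $\delta\in(0,1/2)$,
\[
\mathcal M_{\mathrm{vote}}(\eps,\delta)=\Theta\!\left(\frac{\sdim+\log(1/\delta)}{\eps}\right).
\]
In particular, it is finite if and only if $\sdim$ is finite.
\end{theorem}

\begin{proof}
The rule in Theorem~\ref{thm:realizable} is a voting rule and works with any $\RERM$. This gives the upper bound.

For the lower bound, take $k\ge2$ semi-robustly shattered examples. They are necessarily distinct. Choose a $\RERM$ that, on a multiset whose distinct elements are the examples indexed by $J\subseteq[k]$, returns the hypothesis that Definition~\ref{def:sdim} provides for $J$. If a sample from these examples misses example $i$, then all available minimizers are wrong at $z_i$. Hence so is every voting rule.

Put mass $1-4\eps$ on the first example and $4\eps/(k-1)$ on each of the others. This distribution is realizable. If $m\le(k-1)/(16\eps)$, then by Markov's inequality, with probability at least $1/2$, the sample misses at least half of the last $k-1$ examples. The risk is then at least $2\eps$. If $m<\ln(1/\delta)/(8\eps)$, then the sample misses all of them with probability $(1-4\eps)^m\ge e^{-8\eps m}>\delta$. The risk is then at least $4\eps$.
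\end{proof}

So $\sdim$ plays a role like that of the graph dimension, which governs the worst empirical risk minimizer in multiclass learning \citep{DSBS15}. Other rules can do better. For example, let $\X=\{0,1,2,\dots\}$, $\U(x)=\{0,x\}$ and $\cH=\{h:h(0)=+1\}$. Then $\sdim=\infty$, while the constant predictor $+1$ shows that $\loo=0$. Theorem~\ref{thm:main} covers such cases through the choice $d=\loo$, and we now show that this choice cannot be improved.

We use a standard resampling argument (see \citealp{ADDST24}, and \citealp{Mon26} for the robust loss), which is proved in Appendix~\ref{app:realizable}.

\begin{lemma}
\label{lem:pac-to-loo}
If $n\ge2$ and $n\ge2\,\MRE(\eps,1/8)$, then $\mu_n\le8\eps n$.
\end{lemma}

\begin{theorem}
\label{thm:smallest}
Let $d\ge1$. If $\MRE(\eps,1/8)\le d/\eps$ for all $\eps\in(0,1)$, then $\loo\le16d$.
\end{theorem}

\begin{proof}
For $n\le2d$ we have $\mu_n\le n\le2d$. For $n>2d$, apply Lemma~\ref{lem:pac-to-loo} with $\eps=2d/n$.
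\end{proof}

If \eqref{eq:rate} is attainable for all $m$ with some $d\ge1$, then its case $\OPT=0$ gives $\MRE(\eps,1/8)=O(d/\eps)$, and hence $\loo=O(d)$. Together with Theorem~\ref{thm:main}, this shows that for every class and every adversary, the smallest $d\ge1$ for which \eqref{eq:rate} is attainable is $\Theta(1+\loo)$.

\section{Discussion and Future Directions}
\label{sec:discussion}

Finite $\vc(\cH)$ and finite $\vc(\LC)$ are incomparable conditions, and each implies robust learnability. Our results trace both to one weaker condition, which is exactly what voting among black-box minimizers requires. They also show that the agnostic rate \eqref{eq:rate} needs no structure beyond its own realizable case.

Our optimality statement for an individual pair $(\cH,\U)$ concerns a single parameter $d$ shared by both terms of \eqref{eq:rate}. We do not claim that the coefficient of the square-root term is optimal for every pair. It would also be useful to have a shattering-type description of $\loo$, which can be much smaller than $\sdim$.

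We have not addressed computation. Our agnostic rule builds a tree of exponential size, and it takes $d$ and $\delta$ as inputs. \citet{Mon26} showed that, in the realizable case, the worst-case number of $\RERM$ calls is of the order of the dual VC dimension. Is there a semi-robust version of the dual dimension that governs this number for each adversary?

\appendix

\section{Auxiliary Proofs for the Realizable Case}
\label{app:realizable}

\begin{proof}[Proof of Lemma~\ref{lem:loo-to-pac}]
Let $I_t=\ell_{f_t}(\xi_{t+1})$ for $n\le t<2n$. All sums below are over this range.

Condition on the multiset $\{\xi_1,\dots,\xi_{t+1}\}$ and on $\xi_{t+2},\dots,\xi_{2n}$. Because $\A$ is symmetric, this determines $I_{t'}$ for all $t'>t$. By exchangeability and the leave-one-out bound, the conditional mean of $I_t$ is at most $q/(t+1)\le q/n$. Integrating out $I_n,I_{n+1},\dots$ in this order gives
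\[
\E\exp\Bigl(\sum_tI_t\Bigr)\le\bigl(1+(e-1)q/n\bigr)^n\le e^{2q}.
\]
In the other direction, $\E[e^{-I_t}\mid\xi_1,\dots,\xi_t]=1-(1-1/e)\Risk(f_t)\le e^{-\Risk(f_t)/2}$. Hence
\[
\E\exp\Bigl(\sum_t\bigl(\tfrac12\Risk(f_t)-I_t\bigr)\Bigr)\le1 .
\]
By the Cauchy--Schwarz inequality, $\E\exp\bigl(\frac14\sum_t\Risk(f_t)\bigr)\le e^q$. So $\sum_t\Risk(f_t)\le4(q+\ln(1/\delta))$ with probability at least $1-\delta$. By \eqref{eq:maj}, the risk of the majority is at most $\frac2n\sum_t\Risk(f_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pac-to-loo}]
Let $k=\MRE(\eps,1/8)$, and let $\A$ be a rule that attains it. On $n-1$ examples, output the majority of $\A$ over all $(n-1)^k$ sequences of $k$ of them, with repetitions allowed. This rule is symmetric.

Fix a realizable sample $(\xi_1,\dots,\xi_n)$, and let $Q$ be its empirical distribution. Let $g$ be the output of $\A$ on the examples at $k$ independent uniform indices in $[n]$. The event $\Omega=\{\Risk(g;Q)\le\eps\}$ has probability at least $7/8$. The indices avoid a given $i$ with probability at least $1-k/n\ge1/2$. If $i$ is a leave-one-out mistake, then \eqref{eq:maj} gives $\E\,\ell_g(\xi_i)\ge1/4$, and so $\E[\ind_\Omega\,\ell_g(\xi_i)]\ge1/8$. Since $\sum_i\E[\ind_\Omega\,\ell_g(\xi_i)]\le\eps n$, there are at most $8\eps n$ mistakes.
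\end{proof}

\section{Proofs for the Agnostic Case}
\label{app:agnostic}

We use two standard Chernoff bounds. For a binomial variable $V$ and $a>0$,
\begin{equation}
\label{eq:chernoff}
\E V\ge2a\ \Longrightarrow\ \Prob[V\le a]\le e^{-a/4},
\qquad\quad
\E V\le a/4\ \Longrightarrow\ \Prob[V\ge a]\le e^{-a/2}.
\end{equation}
We also use the following Bernstein-type inequality.

\begin{lemma}
\label{lem:bernstein}
Let $V_1,\dots,V_n$ be independent copies of a variable $V\in\{-1,0,1\}$. Let $0<\tau\le1/4$ and $a>0$. With probability at least $1-2e^{-a}$,
\[
\E V-\frac a{\tau n}\ \le\ \frac1n\sum_{i=1}^n\bigl(V_i+\tau|V_i|\bigr)\ \le\ \E V+3\tau\,\E|V|+\frac a{\tau n}.
\]
\end{lemma}

\begin{proof}
Put $Y=V+\tau|V|$. The inequality $e^{v-v^2}\le1+v$ for $v\ge-1/2$, at $v=-\tau V$, gives $\E e^{-\tau Y}\le e^{-\tau\E V}$. The inequality $e^v\le1+v+v^2$ for $v\le1$, together with $Y^2\le2|V|$, gives $\E e^{\tau Y}\le\exp(\tau\E V+3\tau^2\E|V|)$. Take products over $i$ and apply Markov's inequality on each side.
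\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Take $c=1/20000$, and assume that $\MRE(c\eta,1/8)$ is finite. We construct a rule with the following property: for every $\D$ and every $h^*\in\cH$ with $L:=\Risk(h^*)\le\eta$, its output has risk at most $L+\eps$ with probability at least $1-\delta$. The rule does not depend on $h^*$. So when $\OPT<\eta$, we may let $L$ decrease to $\OPT$, and the theorem follows by continuity of probability.

\paragraph{Step 1: a symmetric base rule.}
We first obtain a symmetric rule $\mathcal B$ on
\[
m=O\bigl(\MRE(c\eta,1/8)+\ln(1/\delta)/\eta\bigr)
\]
examples such that, for every realizable distribution $Q$,
\begin{equation}
\label{eq:base}
\Prob_{S\sim Q^m}\bigl[\Risk(\mathcal B(S);Q)>\eta/36\bigr]\le\delta/8 .
\end{equation}
Let $\gamma=c\eta$, $n_0=\max\{2\MRE(\gamma,1/8),\lceil\ln(32/\delta)/\gamma\rceil\}$ and $m=2n_0$. By Lemma~\ref{lem:pac-to-loo}, $\mu_j\le16\gamma n_0$ for $n_0<j\le2n_0$. Lemma~\ref{lem:loo-to-pac} then gives a rule on $m$ examples whose risk is at most $136\gamma$ with probability at least $1-\delta/32$.

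Let $\mathcal B$ be the majority of this rule over all $m!$ orderings of the input. Call an ordering bad if it leads to risk above $136\gamma$. By Markov's inequality, with probability at least $1-\delta/8$, at most a quarter of the orderings are bad. In that case, by \eqref{eq:maj}, wherever the majority has robust loss $1$, at least a quarter of all orderings are not bad and also have robust loss $1$. So the majority has risk at most $4\cdot136\gamma\le\eta/36$.

\paragraph{Step 2: the tree of guesses.}
Let $T$ be the least even positive integer with $4\eta(2/3)^T\le\eps$. Then $(9/4)^T=O(\eta^2/\eps^2)$. Set
\[
s=\bigl\lceil2\eta m+4\ln(32/\delta)\bigr\rceil,\qquad
r=\Bigl\lceil\frac1{2\eta}\Bigr\rceil,\qquad
W_t=\min\{4^t,2^T\}.
\]
It suffices to use $O((9/4)^Ts/\eta)$ examples in total.

We build a tree whose nodes at depth $t$ are sequences $(g_1,\dots,g_t)$ of predictors. The root is the empty sequence. In round $t=1,\dots,T$ we draw $t$ independent \emph{batches} of fresh examples, which all nodes at depth $t-1$ share. A batch consists of
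\begin{itemize}
\item $8s$ \emph{blocks} of $r$ examples each, and
\item a \emph{pool} of $\lceil36W_ts/\eta\rceil$ examples.
\end{itemize}
For a node $(g_1,\dots,g_{t-1})$, call an example $\xi$ \emph{flagged} if $\ell_{g_j}(\xi)=1$ for some $j<t$. A \emph{guess} from a batch consists of a set of its blocks and a set of $i\le\min\{s,m\}$ of the first $148\,tW_ts$ flagged examples in its pool. If there are fewer flagged examples, all of them are available. If the chosen blocks contain at least $m-i$ examples, we run $\mathcal B$ on the first $m-i$ of them together with the $i$ chosen pool examples. Each predictor $g$ obtained in this way gives a child $(g_1,\dots,g_{t-1},g)$. Each of the two constant predictors also gives a child.

A node at depth $t-1$ has at most
\[
2+t\cdot2^{8s}\,(148\,e\,t\,W_t)^s\le\exp(C_1st)
\]
children, for a universal constant $C_1$. So there are at most $\exp(C_1st^2)$ nodes at depth $t$. The construction uses $O(T^22^Ts/\eta)=O((9/4)^Ts/\eta)$ examples.

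\paragraph{Step 3: the tree contains a good path.}
Let $G=\{\xi:\ell_{h^*}(\xi)=0\}$. Define the one-sided error of a predictor $f$ by $\mathrm{err}(f)=\E_\D[\ind_G\,\ell_f]$.

\begin{lemma}
\label{lem:path}
Suppose that $L\le\min\{\eta,1/2\}$. With probability at least $1-\delta/2$, the tree has a node $(g_1,\dots,g_T)$ such that $f_t=\Maj(g_1,\dots,g_t)$ satisfies $\mathrm{err}(f_t)\le\eta(2/3)^t$ for all $1\le t\le T$.
\end{lemma}

\begin{proof}
Along a path, define
\[
u_t(\xi)=\ind_G(\xi)\Bigl(4^{\min\{\sum_{j\le t}\ell_{g_j}(\xi),\ T/2\}}-1\Bigr),
\qquad \Phi_t=\E_\D\,u_t .
\]
In particular $u_0=0$. Call the child given by $g_t$ \emph{good} if
\begin{equation}
\label{eq:good}
\mathrm{err}(g_t)\le\frac\eta{18}
\qquad\text{and}\qquad
\E_\D[u_{t-1}\,\ell_{g_t}]\le\frac{\max\{\Phi_{t-1},\eta\}}{18}.
\end{equation}

\emph{A path of good children has the required property.}
Pointwise, $u_t\le u_{t-1}+3(u_{t-1}+\ind_G)\,\ell_{g_t}$. So \eqref{eq:good} gives $\Phi_t+\eta\le\frac43(\Phi_{t-1}+\eta)$, and hence $\Phi_t\le\eta((4/3)^t-1)$. If $\xi\in G$ and $\ell_{f_t}(\xi)=1$, then \eqref{eq:maj} and $t\le T$ give $u_t(\xi)\ge2^t-1$. Therefore
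\[
\mathrm{err}(f_t)\le\eta\,\frac{(4/3)^t-1}{2^t-1}\le\eta\,(2/3)^t .
\]

\emph{Such a path exists with high probability.}
Start at the root and always move to the first good child. Condition on the first $t-1$ rounds, and suppose that they led to $(g_1,\dots,g_{t-1})$. We claim that each batch of round $t$ yields a good child with probability at least $1-\delta/4$. The $t$ batches are independent, so the claim bounds the probability of ever getting stuck by $\sum_{t\ge1}(\delta/4)^t\le\delta/2$.

To prove the claim, suppose first that $\Phi_{t-1}>\eta/18$. Let $Q_0$ be $\D$ conditioned on $G$. Let $Q_1$ have density $u_{t-1}/\Phi_{t-1}$ with respect to $\D$. Put
\[
Q=(1-\eta/2)\,Q_0+(\eta/2)\,Q_1 .
\]
This distribution is supported on $G$, so it is realizable. If $\Risk(g;Q)\le\eta/36$, then $\Risk(g;Q_0)\le\eta/18$ and $\Risk(g;Q_1)\le1/18$, so $g$ satisfies \eqref{eq:good}.

We now find a sample from $Q^m$ among the guesses. For the analysis only, extend the blocks and the pool to infinite independent sequences. Call a block \emph{clean} if it lies entirely in $G$. Independently \emph{accept} each pool example $\xi$ with probability $u_{t-1}(\xi)/W_t\le1$. Draw an independent $J\sim\mathrm{Bin}(m,\eta/2)$. Let $S$ consist of the first $m-J$ examples in clean blocks and the first $J$ accepted examples. The examples in clean blocks are independent draws from $Q_0$, and the accepted examples are independent draws from $Q_1$. So, as a multiset, $S$ is distributed as a sample from $Q^m$. Since $\mathcal B$ is symmetric, \eqref{eq:base} shows that $\mathcal B(S)$ satisfies \eqref{eq:good} with probability at least $1-\delta/8$.

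Every accepted example is flagged, and $sr\ge m$. So $S$ arises from a guess whenever the following four events hold.
\begin{enumerate}
\item At least $s$ of the $8s$ actual blocks are clean. A block is clean with probability $(1-L)^r\ge(1-L)(1-L(r-1))\ge1/4$, so the mean count is at least $2s$.
\item $J\le s$. Its mean is $\eta m/2\le s/4$.
\item The actual pool has at least $s$ accepted examples. The acceptance probability is $\Phi_{t-1}/W_t>\eta/(18W_t)$, so the mean count is at least $2s$.
\item The actual pool has at most $148\,tW_ts$ flagged examples. An example is flagged with probability at most $L+\sum_{j<t}\mathrm{err}(g_j)\le t\eta$, so the mean count is at most $37\,tW_ts$.
\end{enumerate}
By \eqref{eq:chernoff}, each event fails with probability at most $e^{-s/4}\le\delta/32$. The total failure probability is at most $\delta/8+4\delta/32=\delta/4$.

If instead $\Phi_{t-1}\le\eta/18$, the second condition in \eqref{eq:good} holds for every predictor. The same argument then applies with $Q=Q_0$ and $J=0$, and needs only the first event.
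\end{proof}

\paragraph{Step 4: selecting a node.}
For a node $v=(g_1,\dots,g_t)$ with $t\ge1$, write $|v|=t$, $f_v=\Maj(g_1,\dots,g_t)$ and $\ell_v=\ell_{f_v}$. Give the root the loss function that is identically zero. For a non-root node, let $\Delta_v$ be $\ell_v$ minus the loss function of its parent. Write $w\preceq v$ if $w$ is a non-root node on the path from the root to $v$, possibly $v$ itself. Then $\ell_v=\sum_{w\preceq v}\Delta_w$. Set
\[
\tau=\frac1{30}\Bigl(\frac23\Bigr)^T,\qquad\tau_t=\tau\Bigl(\frac54\Bigr)^t,
\qquad\text{so that}\qquad
\sum_{t=1}^T\tau_t\le5\tau\Bigl(\frac54\Bigr)^T\le\frac16 .
\]
Draw $n$ fresh examples, and let $\hat\E$ denote the average over them. The rule outputs $\hat f=f_{\hat v}$, where $\hat v$ is a non-root node that minimizes
\[
\mathrm{score}(v)=\sum_{w\preceq v}\hat\E\bigl[\Delta_w+\tau_{|w|}\,|\Delta_w|\bigr].
\]

Condition on the tree. For each node $w$ at depth $t$, apply Lemma~\ref{lem:bernstein} to $\Delta_w$ with parameters $\tau_t$ and
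\[
a_t=C_1st^2+t+\ln(4/\delta)\le(C_1+2)\,st^2 .
\]
The total failure probability is at most $\sum_{t\ge1}2e^{-t}\delta/4\le\delta/2$. Put
\[
\beta=\sum_{t=1}^T\frac{a_t}{\tau_tn}\le\frac{(C_1+2)\,s}{\tau n}\sum_{t\ge1}t^2(4/5)^t .
\]
The series converges, so we can choose $n=O((9/4)^Ts/\eta)$ with $2\beta\le\frac12\eta(2/3)^T$. Summing the inequalities of the lemma along paths gives, for all non-root $v$,
\[
\Risk(f_v)-\beta\ \le\ \mathrm{score}(v)\ \le\ \Risk(f_v)+3\sum_{w\preceq v}\tau_{|w|}\,\E_\D|\Delta_w|+\beta .
\]
Consequently, for all non-root $v$,
\begin{equation}
\label{eq:oracle}
\Risk(\hat f)\le\Risk(f_v)+3\sum_{w\preceq v}\tau_{|w|}\,\E_\D|\Delta_w|+\tfrac12\eta(2/3)^T .
\end{equation}

\paragraph{Step 5: paying the penalty.}
Suppose first that $L>1/2$. One of the two constant predictors has robust risk at most $1/2<L\le\eta$. Taking its node at depth one in \eqref{eq:oracle} gives $\Risk(\hat f)\le L+3\tau_1\eta+\frac12\eta(2/3)^T\le L+\eps$.

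Now suppose that $L\le1/2$. With probability at least $1-\delta$, both \eqref{eq:oracle} and the conclusion of Lemma~\ref{lem:path} hold. Let $f_1,\dots,f_T$ be as in that lemma. Write $\ell_t=\ell_{f_t}$, and let $\ell_0=0$. Choose $k\in[T]$ to minimize $\Risk(f_k)$, and let
\[
\Gamma=\max\{L-\Risk(f_k),\,0\}
\]
be the amount by which $f_k$ improves on $h^*$. Since the losses take values in $\{0,1\}$, for $1\le t\le T$ we have
\[
\E_\D|\ell_t-\ell_{h^*}|=2\,\mathrm{err}(f_t)+L-\Risk(f_t)\le2\eta(2/3)^t+\Gamma .
\]
The final bound also holds for $t=0$, where the left side equals $L\le\eta$. By the triangle inequality, $\E_\D|\ell_t-\ell_{t-1}|\le5\eta(2/3)^t+2\Gamma$. The penalty in \eqref{eq:oracle} for the node $(g_1,\dots,g_k)$ is therefore at most
\[
15\,\tau\eta\sum_{t\ge1}(5/6)^t+6\,\Gamma\sum_{t=1}^T\tau_t\ \le\ 75\,\tau\eta+\Gamma\ =\ \tfrac52\eta(2/3)^T+\Gamma .
\]
Moreover, $\Risk(f_k)\le\Risk(f_T)\le L+\mathrm{err}(f_T)$, so
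\[
\Risk(f_k)+\Gamma=\max\{L,\Risk(f_k)\}\le L+\eta(2/3)^T .
\]
Substituting into \eqref{eq:oracle} gives $\Risk(\hat f)\le L+4\eta(2/3)^T\le L+\eps$.

Steps 2 and 4 together use
\[
O\bigl((9/4)^Ts/\eta\bigr)=O\!\left(\frac{\eta^2}{\eps^2}\Bigl(\MRE(c\eta,1/8)+\frac{\ln(1/\delta)}\eta\Bigr)\right)
\]
examples. This proves Theorem~\ref{thm:reduction}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:realizable}, it is enough to treat $d=\loo$. Put $\kappa=d+\ln(1/\delta)$. Lemma~\ref{lem:loo-to-pac} gives $\MRE(\gamma,1/8)=O((d+1)/\gamma)$. So by Theorem~\ref{thm:reduction} there is a universal $C_0\ge10$ with
\[
\MAG(\eps,\delta/3,\eta)\le C_0\,\eta\kappa/\eps^2\qquad\text{for all }0<\eps\le\eta\le1 .
\]
It remains to choose $\eta$ from the data.

Split the sample into three parts of size $n=\lfloor m/3\rfloor$, and put $\eta_0=C_0\kappa/n$. The claimed bound is trivial if $n=0$, if $\eta_0>1$, or if $\OPT=1$, so we exclude these cases. Let $\Lambda=\{1,\frac12,\frac14,\dots\}\cap[\eta_0,1]$. Let $\eta^*$ be the least element of $\Lambda$ that exceeds $\OPT$. Then $\eta^*\le2\max\{\OPT,\eta_0\}$.

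\paragraph{First part.}
For each $\eta\in\Lambda$, run the rule of Theorem~\ref{thm:reduction} with accuracy $\eps=\sqrt{\eta_0\eta}\le\eta$ and confidence parameter $\delta/3$. The $n$ examples suffice for this. Call the output $f_\eta$. With probability at least $1-\delta/3$,
\begin{equation}
\label{eq:star}
\Risk(f_{\eta^*})\le\OPT+\sqrt{\eta_0\eta^*}\le2\eta^* .
\end{equation}
We need no guarantee for the other values of $\eta$.

\paragraph{Second part.}
Say that $\eta$ \emph{passes} if the empirical robust risk of $f_\eta$ on the second part is at most $8\eta$. The value $1$ always passes. Let $\hat\eta$ be the least value that passes.

By \eqref{eq:chernoff} and \eqref{eq:star}, $\eta^*$ fails to pass with probability at most $e^{-4n\eta^*}$. A value $\eta$ with $\Risk(f_\eta)>16\eta$ passes with probability at most $e^{-2n\eta}$. Since $\Lambda$ is geometric and $n\eta_0=C_0\kappa$, these probabilities sum to at most $3e^{-2C_0\kappa}\le\delta/3$. Outside these events, $\hat\eta\le\eta^*$ and $\Risk(f_{\hat\eta})\le16\hat\eta$.

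The \emph{finalists} are the at most six predictors $f_\eta$ with $\hat\eta\le\eta\le32\hat\eta$. One of them, say $f$, satisfies the bounds in \eqref{eq:star}. Indeed, if $\eta^*\le32\hat\eta$, take $f=f_{\eta^*}$. Otherwise $\eta^*/2\in\Lambda$, so $\OPT\ge\eta^*/2>16\hat\eta\ge\Risk(f_{\hat\eta})$, and we take $f=f_{\hat\eta}$.

\paragraph{Third part.}
Output the finalist $\hat f$ with the least empirical robust risk on the third part. Apply Lemma~\ref{lem:bernstein} to the loss of each finalist, with $\tau=\frac14\sqrt{\eta_0/\eta^*}$ and $a=\ln(36/\delta)$. With probability at least $1-\delta/3$,
\[
\Risk(\hat f)\le(1+3\tau)\,\Risk(f)+\frac{2a}{\tau n}\le\OPT+O\bigl(\sqrt{\eta_0\eta^*}\bigr),
\]
where we used \eqref{eq:star} for $f$, and $a/n=O(\eta_0)$. Finally, $\sqrt{\eta_0\eta^*}\le\sqrt{2\eta_0\OPT}+2\eta_0$ and $\eta_0=O(\kappa/m)$. The three failure probabilities add up to at most $\delta$, which proves the theorem.\hfill$\square$

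\end{document}
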